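\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Rrob}{\mathcal{R}_{\mathrm{rob}}^{\zeta}[h]}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\allowdisplaybreaks

\title{\bf A direct proof of finite sample complexity guarantees\\ for margin-based adversarial learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner rarely knows how strong its adversary will be, so guarantees that hold for a range of adversaries at once are of particular interest. Bertolace, Gatsis and Margellos stated such a guarantee for binary classifiers, together with a version for a fixed adversary. We prove both statements with their original constants. One short induction over the sample replaces the usual combination of McDiarmid's inequality, symmetrization and contraction, and gives the bound for a fixed adversary. If the hypothesis class contains the zero function, the uniform bound follows in a few more lines. For arbitrary classes the original derivation of the uniform bound has a gap. We close it by averaging over the adversarial power instead of discretizing it, and by a coupling with uniform random variables.
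\end{abstract}

\section{Introduction}

Classifiers that operate on manipulated data need to be accompanied by certificates on their robust error. Margins are a convenient source of such certificates, since an adversary that can move a score by at most $\zeta$ can only succeed on examples whose margin is at most $\zeta$. The main result of Bertolace, Gatsis and Margellos \cite[Theorem III.1]{BGM} builds on this observation. It bounds the robust error by an empirical hinge loss plus a Rademacher complexity term, first for a fixed $\zeta$, and then uniformly over $\zeta\in\,]0,r]$.

The proof in \cite{BGM} follows the textbook treatment of margin bounds \cite[Theorems 5.8 and 5.9]{Mohri}, which is the simplest earlier approach we know of. It relies on three separate results, namely McDiarmid's inequality, symmetrization and Talagrand's contraction lemma, followed by a union bound over a grid of values of $\zeta$. The passage from the grid to all $\zeta$ is not valid for the robust error (Section~\ref{sec:grid}), and we are not aware of an earlier complete proof of the uniform statement.

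\subsection{Our methodology and contribution}

We work one sample point at a time, and compare its contribution with that of a simpler random variable. This leads to the following.
\begin{itemize}
\item A proof of the bound for fixed $\zeta$ by a single induction, whose only external ingredient is Hoeffding's lemma. Symmetrization and contraction are merged into one exchange of two maximizers.
\item A proof of the uniform bound in a few more lines when the class contains the zero function (Remark~\ref{rem:zero}). This includes the linear and kernel-based classes of \cite{BGM}.
\item A proof of the uniform bound for arbitrary classes and all values of the parameters. This part is longer than the invalid step it replaces. Its only further external ingredient is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality for one uniform sample.
\end{itemize}
No lemma of \cite{BGM}, and no existing result on Rademacher complexity, is used.

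\subsection{Related work}

Margin bounds based on Rademacher complexity, made uniform in the margin by a union bound, are due to Koltchinskii and Panchenko \cite{KP}; see also \cite{BM}. Distribution functions have been controlled uniformly over a class in L\'evy distance \cite{KP} and, under tail and density assumptions, in the supremum norm \cite{Bartl}. Neither result gives the constants needed here.

Several of the devices we use are known. Our induction combines the martingale argument of McDiarmid \cite{McD} with the two-point argument behind the contraction lemma \cite{LT,MZ}. The quantity it tracks is a conditional Rademacher complexity, as used in online learning \cite{RSS}. Integrating exponential moments over a parameter is the method of mixtures \cite{Robbins}. Our coupling is a Lindeberg-type replacement, stabilized by a random perturbation as in follow-the-perturbed-leader algorithms \cite{KV}. Perturbations built from artificial samples with random signs appear in \cite{RSS,HHSY}.

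\section{Learning against a range of adversaries}

\subsection{Robust error and surrogate loss}

Let $z_i=(x_i,y_i)$, $i=1,\dots,m$, be independent samples from a distribution $P$ on $X\times\{-1,1\}$, and let $\mathcal H$ be a class of real-valued Lipschitz functions on $X$. As in \cite{BGM}, the robust error and the surrogate loss are
\[
\Rrob=P\big(\exists\,\tilde x:\ |h(\tilde x)-h(x)|\le\zeta,\ y\,h(\tilde x)\le0\big),
\qquad
\phi_{2,\zeta}(t)=\Big(2-\frac t\zeta\Big)_+ .
\]
To each $h$ we associate its margin $f(x,y)=y\,h(x)$, and we denote the class of margins by $\mathcal F$. The triangle inequality gives
\begin{equation}\label{eq:margin}
\Rrob\le P(f\le\zeta),
\end{equation}
and all our bounds are proved for the right-hand side of \eqref{eq:margin}.

We write $P\psi$ and $P_m\psi$ for the expectation and the sample mean of a function $\psi$. We abbreviate the Rademacher complexity $\Rad_m(\mathcal H)$ (Definition~\ref{def:rad}) to $\Rad$, and take it to be finite, as otherwise there is nothing to prove. Multiplying independent uniform signs $\sigma_i$ by the labels does not change their law, so
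\[
\Rad=\E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(z_i).
\]
We adopt two standard conventions. Hypotheses are integrable (the definition of $\Rad_m$ in \cite{BGM} takes them to be bounded). Moreover, every hypothesis is a pointwise limit of members of a fixed countable subclass, which is automatic for Lipschitz functions on $X\subseteq\mathbb R^d$. Ties among finitely many maximizers are broken by a fixed ordering.

\subsection{Why a grid is not sufficient}\label{sec:grid}

In \cite{BGM} the bound at $\zeta$ is deduced from the bound at a grid point $\zeta_k<\zeta$. This works for the natural error, which does not depend on $\zeta$. The robust error, however, increases with $\zeta$.

For instance, let $h(x)=x$ on $\mathbb R$, let $y=1$, and let $x$ equal $\zeta$ or $2\zeta$ with equal probability. On a sample containing only the point $2\zeta$, the robust error exceeds the empirical surrogate loss by $1/2$ at $\zeta$, but by $0$ at every $\zeta_k<\zeta$. This invalidates the step. The theorem itself is true, as we now show.

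\section{Main results}

\subsection{Sample complexity bounds}

The following is \cite[Theorem III.1]{BGM}.

\begin{theorem}\label{thm:main}
\emph{Binary classifier.} Let $\mathcal H$ be any class of Lipschitz functions and let $\delta\in\,]0,1[$.

(i) For any fixed $\zeta>0$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
\[
\Rrob\le\frac1m\sum_{i=1}^m\phi_{2,\zeta}(y_ih(x_i))+\frac2\zeta\Rad_m(\mathcal H)+\sqrt{\frac{\log\frac1\delta}{2m}} .
\]

(ii) For any fixed $\gamma>1$ and $r>0$, with probability at least $1-\delta$, every $h\in\mathcal H$ and every $\zeta\in\,]0,r]$ satisfy
\[
\Rrob\le\frac1m\sum_{i=1}^m\phi_{2,\zeta}(y_ih(x_i))+\frac{2\gamma}\zeta\Rad_m(\mathcal H)
+\sqrt{\frac{\log\log_\gamma\frac{\gamma r}\zeta}m}+\sqrt{\frac{\log\frac2\delta}{2m}} .
\]
\end{theorem}

\begin{proof}
Part (i) is Markov's inequality applied to Lemma~\ref{lem:mgf}. For $\gamma\le4/\delta$, part (ii) follows by averaging Lemma~\ref{lem:mgf} over the ramps of Lemma~\ref{lem:ramp}. For $\gamma>4/\delta$ it follows from Lemma~\ref{lem:coupling}. The details are in Appendix~\ref{app:main}.
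\end{proof}

\begin{remark}\label{rem:zero}
\emph{Classes containing zero.} If $0\in\mathcal H$, Lemma~\ref{lem:mgf} suffices for the whole theorem. The supremum defining $\Rad$ is then nonnegative, so the class $\{sf: s\in[0,1],\,f\in\mathcal F\}$ also has complexity $\Rad$. Apply (i), in the form proved for \eqref{eq:margin}, to this class at $\zeta_k=r\gamma^{-k}$ with failure probability $\delta/(2k^2)$, for every $k\ge1$. Given $\zeta\in\,]\zeta_k,\zeta_{k-1}]$, take $s=\zeta_k/\zeta$, so that
\[
P(sf\le\zeta_k)=P(f\le\zeta),\qquad \phi_{2,\zeta_k}(sf)=\phi_{2,\zeta}(f).
\]
Then (ii) follows from $1/\zeta_k\le\gamma/\zeta$, $k\le\log_\gamma(\gamma r/\zeta)$ and the subadditivity of the square root. For other classes this rescaling can increase the complexity: a single function, for instance, has $\Rad=0$.
\end{remark}

\subsection{Supporting lemmas}

\subsubsection{A fixed adversary}

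\begin{lemma}\label{lem:mgf}
Let $g:\mathbb R\to[0,a]$ be $L$-Lipschitz, and set
\[
D=\frac{\sqrt m}{a}\Big(\sup_{f\in\mathcal F}(P-P_m)g(f)-2L\Rad\Big).
\]
Then $\E e^{\lambda D}\le e^{\lambda^2/8}$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
We replace Rademacher terms by sample points one at a time, and obtain a supermartingale. See Appendix~\ref{app:mgf}.
\end{proof}

\subsubsection{Averaging over adversaries}

The factor $\gamma$ in (ii) allows losses that are $\gamma$ times steeper than the surrogate. An average of such losses fits between the indicator in \eqref{eq:margin} and the surrogate, so no discretization is needed.

\begin{lemma}\label{lem:ramp}
Let $\gamma>1$ and $w>0$ satisfy $e^w+1/\gamma\le2$, and set $v=1-e^{-w}$ and $\eta=v/\gamma$. There is a $(w/\eta)$-Lipschitz function $g:\mathbb R\to[0,(1-\eta)^{-1/2}]$ such that
\[
\ind{x\le1}\ \le\ \bar g(x):=\frac1w\int_{1-v}^1g(sx)\,\frac{ds}s\ \le\ (2-x)_+\qquad\text{for all }x\in\mathbb R .
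\]
\end{lemma}
\begin{proof}
We take a linear ramp, placed so that $\bar g$ is tangent to $2-x$ at $x=1$. See Appendix~\ref{app:ramp}.
\end{proof}

\subsubsection{All adversaries at once}

As $\gamma$ grows, the iterated logarithm in (ii) vanishes. In that regime neither this term nor the restriction $\zeta\le r$ is needed.

\begin{lemma}\label{lem:coupling}
Let $\gamma>1$, $\delta\in\,]0,1[$ and $\epsilon=\sqrt{\log(2/\delta)/(2m)}$. With probability at least $1-\delta/2-2/\gamma$, all $f\in\mathcal F$ and all $\zeta>0$ satisfy
\begin{equation}\label{eq:all}
P(f\le\zeta)\le P_m\phi_{2,\zeta}(f)+\frac{2\gamma}\zeta\Rad+\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
We replace the sample points one at a time by uniform random variables, to which the DKW inequality applies. See Appendix~\ref{app:coupling}.
\end{proof}

\section{Conclusion}

We proved the robust classification guarantees of \cite[Theorem III.1]{BGM} with their original constants. For a fixed adversary, and for a range of adversaries when the class contains zero, the proof reduces to one induction over the sample. For arbitrary classes, averaging and coupling supply the uniformity that the grid argument does not provide.

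\appendix

\section{Definitions and Theorems}

\begin{definition}\label{def:rad}
\emph{Rademacher complexity.} Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of the sample. Then $\Rad_m(\mathcal H)=\E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(x_i)$. As in \cite{BGM}, no absolute value is taken.
\end{definition}

\begin{lemma}\label{lem:hoeffding}
\emph{Hoeffding's lemma} \cite{Hoeffding}. If $W$ takes values in an interval of length $a$ and $\E W\le0$, then $\E e^{sW}\le e^{s^2a^2/8}$ for all $s\ge0$.
\end{lemma}

\begin{theorem}\label{thm:dkw}
\emph{One-sided DKW inequality} (\cite{Massart}; see \cite{Reeve} for a short proof). Let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$, and let $\epsilon>0$ satisfy $e^{-2m\epsilon^2}\le1/2$. Then
\[
\Prob\Big(\sup_{p\in[0,1]}\Big\{p-\frac1m\sum_{i=1}^m\ind{U_i\le p}\Big\}>\epsilon\Big)\le e^{-2m\epsilon^2}.
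\]
\end{theorem}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Part (i).} The function $g=\min\{1,\phi_{2,\zeta}\}$ is $(1/\zeta)$-Lipschitz, takes values in $[0,1]$, and satisfies $\ind{t\le\zeta}\le g(t)\le\phi_{2,\zeta}(t)$. With $D$ as in Lemma~\ref{lem:mgf}, every $f$ therefore satisfies
\[
P(f\le\zeta)-P_m\phi_{2,\zeta}(f)\le\frac2\zeta\Rad+\frac D{\sqrt m}.
\]
Markov's inequality with $\lambda=4t$ gives $\Prob(D>t)\le e^{-2t^2}$. Take $t=\sqrt{\log(1/\delta)/2}$.

\medskip\noindent
\emph{Part (ii).} If $\gamma>4/\delta$, the claim follows from Lemma~\ref{lem:coupling}. Let $\gamma\le4/\delta$, and set
\[
\ell=\log\frac2\delta,\qquad n=2\ell+\frac65,\qquad w=\frac{\log\gamma}n .
\]
Since $\ell>\log2$ and $\log\gamma\le\ell+\log2$, we have $n>2.58$ and $w<0.54$. Hence $e^w+1/\gamma\le e^w+e^{-2.5w}\le2$, because the middle expression is convex in $w$, equals $2$ at $0$, and is below $1.98$ at $0.54$. Let $g$, $v$ and $\eta$ be given by Lemma~\ref{lem:ramp}. As $\eta=v(1-v)^n\le(1+1/n)^{-n}/(n+1)\le1/(2n+2)$, we have
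\begin{equation}\label{eq:eta}
\eta<0.14,\qquad(\ell+1)\eta\le\tfrac14 .
\end{equation}

\emph{Averaging.} For $\theta>0$, let $D_\theta$ be the variable of Lemma~\ref{lem:mgf} for the function $g(\cdot/\theta)$, with $a=(1-\eta)^{-1/2}$ and $L=w/(\eta\theta)$. Let $\langle\cdot\rangle$ denote the average over $\theta\in[\zeta,\zeta e^w]$ under the probability measure $d\theta/(w\theta)$. Then $\langle g(f/\theta)\rangle=\bar g(f/\zeta)$ and $\langle w/(\eta\theta)\rangle=\gamma/\zeta$. By Lemma~\ref{lem:ramp}, for all $f$ and $\zeta$,
\begin{equation}\label{eq:avg}
P(f\le\zeta)-P_m\phi_{2,\zeta}(f)\le\big\langle(P-P_m)g(f/\theta)\big\rangle
\le\frac{2\gamma}\zeta\Rad+\frac{\langle D_\theta\rangle}{\sqrt{(1-\eta)m}} .
\end{equation}
Let $u_\theta=\sqrt{\log\log_\gamma(\gamma r/\theta)}$ for $\theta\le r$ and $u_\theta=0$ for $\theta>r$, and set
\[
t_\theta=\sqrt{1-\eta}\,\big(\sqrt{\ell/2}+u_\theta\big),\qquad V_\theta=e^{4t_\theta(D_\theta-t_\theta)} .
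\]
The threshold $t_\theta$ is non-increasing in $\theta$ and exceeds $1/2$. Lemma~\ref{lem:mgf} gives $\E V_\theta\le e^{-2t_\theta^2}$.

Suppose that (ii) fails at some $h$ and $\zeta\le r$. Then $\langle D_\theta\rangle>t_\zeta$ by \eqref{eq:avg}. For $\theta\ge\zeta$ put $\rho=t_\zeta/t_\theta\ge1$. The tangent line bound $e^y\ge\rho(1+y-\log\rho)\ge\rho(2-\rho+y)$, together with $4t_\theta^2\ge1$, yields
\[
V_\theta\ge\rho(2-\rho)+4t_\theta^2\rho(\rho-1)+4t_\zeta(D_\theta-t_\zeta)\ge1+4t_\zeta(D_\theta-t_\zeta).
\]
Thus $\langle V_\theta\rangle>1$, and hence $\int_0^{re^w}V_\theta\,d\theta/(w\theta)>1$. This last event involves neither $h$ nor $\zeta$. By Markov's inequality its probability is at most
\begin{equation}\label{eq:mass}
\int_0^{re^w}e^{-2t_\theta^2}\frac{d\theta}{w\theta}=e^{-(1-\eta)\ell}(1+nI),
\qquad I=\int_0^\infty2u\,e^{-(1-2\eta)u^2-2(1-\eta)\sqrt{2\ell}\,u}\,du ,
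\end{equation}
where we substituted $u=u_\theta$ on $]0,r]$.

\emph{Bounding the integral.} Put $b=2\sqrt\ell$ and $J_k=\int_0^\infty y^ke^{-y^2/2-by}\,dy$. Substituting $y=u\sqrt{2(1-2\eta)}$ and using $1-\eta\ge\sqrt{1-2\eta}$ gives $I\le J_1/(1-2\eta)$. Integration by parts gives
\[
J_1+bJ_0=1,\qquad J_{k+1}+bJ_k=kJ_{k-1}\quad(k\ge1).
\]
Since $J_3^2\le J_2J_4$, the case $k=3$ shows that $(J_3/J_2)^2+bJ_3/J_2\le3\le2b^2$, so $J_3\le bJ_2$. The case $k=2$ then gives $J_1\le bJ_2$, and the case $k=1$ gives
\[
1=J_1+bJ_2+b^2J_1\ge(4\ell+2)J_1 .
\]
Finally, $n/(4\ell+2)<0.542$. By \eqref{eq:eta}, the quantity in \eqref{eq:mass} is at most
\[
e^{-(1-\eta)\ell}\Big(1+\frac{0.542}{1-2\eta}\Big)\le1.542\,(1+\eta)\,e^{-(1-\eta)\ell}\le1.542\,e^{1/4}e^{-\ell}<2e^{-\ell}=\delta ,
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:mgf}}\label{app:mgf}

We may assume that $\mathcal F$ is finite. Indeed, the supremum in $D$ can be taken over the countable subclass, finite subclasses have complexity at most $\Rad$, and monotone convergence applies.

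Let $z\sim P$ and let $\sigma$ be an independent uniform sign. We claim that, for any $A:\mathcal F\to\mathbb R$,
\begin{equation}\label{eq:exchange}
\E\max_f\big\{A(f)+Pg(f)-g(f(z))\big\}\le\E\max_f\big\{A(f)+2L\sigma f(z)\big\}.
\end{equation}
Let $f_1$ be the maximizer on the left, which is a function of $z$. Let $f_2$ have the same law as $f_1$ and be independent of $z$. Then $\E A(f_1)=\E A(f_2)$ and $\E Pg(f_1)=\E g(f_2(z))$, so the left-hand side equals
\[
\E\Big[\frac{A(f_1)+A(f_2)}2+g(f_2(z))-g(f_1(z))\Big]
\le\E\Big[\frac{A(f_1)+A(f_2)}2+L|f_2(z)-f_1(z)|\Big].
\]
Whichever of $f_1(z)$ and $f_2(z)$ is larger, the last bracket is at most
\[
\tfrac12\max_f\{A(f)+2Lf(z)\}+\tfrac12\max_f\{A(f)-2Lf(z)\},
\]
which proves \eqref{eq:exchange}.

Now define, for $k=0,\dots,m$,
\[
M_k=\E\Big[\max_f\Big\{\sum_{i\le k}\big(Pg(f)-g(f(z_i))\big)+2L\sum_{i>k}\sigma_if(z_i)\Big\}\ \Big|\ z_1,\dots,z_k\Big],
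\]
so that $M_m-M_0=a\sqrt m\,D$. Fix $z_1,\dots,z_{k-1}$. As $z_k$ varies, $M_k$ stays in an interval of length $a$. Its mean is at most $M_{k-1}$, by \eqref{eq:exchange} with $A$ equal to the sum of the terms with $i\ne k$. Applying Lemma~\ref{lem:hoeffding} to each of the $m$ increments gives $\E e^{s(M_m-M_0)}\le e^{ms^2a^2/8}$. Take $s=\lambda/(a\sqrt m)$. \qed

\subsection{Proof of Lemma \ref{lem:ramp}}\label{app:ramp}

Set
\[
a=1+\frac1\eta\int_{1-\eta}^1\Big(1-\frac{1-\eta}x\Big)dx=1+\sum_{k\ge1}\frac{\eta^k}{k(k+1)},
\qquad c=1-\eta+\frac{a\eta}w .
\]
Comparing power series gives $a\le1-\frac12\log(1-\eta)\le(1-\eta)^{-1/2}$ and $a\le\sum_{k\ge0}v^k/(k+1)=w/v$. The latter implies $c/(1-v)\le e^w+1/\gamma\le2$. Also $c>1$, since $w<1<a$.

Let $g$ equal $a$ up to $1-\eta$, decrease with slope $-w/\eta$ until it reaches $0$ at $c$, and vanish afterwards. Then $\bar g$ is non-increasing, equals $a$ for $x\le1-\eta$, and vanishes for $x\ge2$. Moreover, $-\eta\,\bar g'(x)$ is the length of $\{s\in[1-v,1]:1-\eta<sx<c\}$, that is,
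\[
-\eta\,\bar g'(x)=
\begin{cases}
\min\big\{v,\ 1-\frac{1-\eta}x\big\}, & 1-\eta\le x\le c,\\[3pt]
\big(\min\big\{\frac cx-(1-v),\ \frac{c-(1-\eta)}x\big\}\big)_+, & x\ge c .
\end{cases}
\]
Hence $\bar g$ is concave up to $c$ and convex afterwards. Since $\eta\le v$, we have $\bar g'(1)=-1$, and the choice of $a$ gives $\bar g(1)=1$. The lower bound follows by monotonicity. The upper bound holds for $x\le c$ because $2-x$ is a tangent to the concave part. It holds on $[c,2]$ by convexity, because it holds at both endpoints. \qed

\subsection{Proof of Lemma \ref{lem:coupling}}\label{app:coupling}

If \eqref{eq:all} fails at $(f,\zeta)$, then by Fatou's lemma it also fails at a slightly larger rational $\zeta$ for some member of the countable subclass. It therefore suffices to treat finitely many pairs $(f_j,\zeta_j)$. Put $p_j=P(f_j\le\zeta_j)$.

For $i=1,\dots,m$, take uniform variables $U_i$ on $[0,1]$, uniform signs $\sigma_i$ and points $z_i'\sim P$, independent of each other and of the sample. Define
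\begin{gather*}
S_k(j)=m\zeta_j(p_j-\epsilon)-\sum_{i\le k}\big(2\zeta_j-f_j(z_i)\big)_+-\sum_{i>k}\zeta_j\ind{U_i\le p_j},\\
N(j)=2\sum_{i<m}\sigma_if_j(z_i'),\qquad Y_k=\max_j\{S_k(j)+N(j)\}-\max_jN(j).
\end{gather*}
Inequality \eqref{eq:all} fails at the $j$-th pair exactly when $S_m(j)>2\gamma m\Rad$. At the other end, $Y_0\le\max_jS_0(j)$, so $\Prob(Y_0>0)\le\delta/2$ by Theorem~\ref{thm:dkw}. Fix $s>0$ and let $\chi(y)=\min\{y_+,s\}$, which is non-decreasing and $1$-Lipschitz. We first show that
\begin{equation}\label{eq:step}
\E\chi(Y_k)\le\E\chi(Y_{k-1})+2\Rad,\qquad k=1,\dots,m.
\end{equation}

\emph{Coupling one point.} Condition on all variables appearing in $Y_k$ and $Y_{k-1}$ other than $z=z_k$ and $U=U_k$. For suitable constants $A_j$,
\[
Y_k=\max_j\big\{A_j+\zeta_j-(2\zeta_j-f_j(z))_+\big\},\qquad
Y_{k-1}=\max_j\big\{A_j+\zeta_j\ind{U>p_j}\big\}.
\]
Let $A^*=\max_jA_j$ and $\alpha_j=(A^*-A_j)/2$, and set
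\[
Q(z)=\min_j\{f_j(z)+\alpha_j\},\qquad\Delta(z)=\max_j\{f_j(z)-\alpha_j\}-Q(z)\ge0 .
\]
Neither side of \eqref{eq:step} depends on how $z$ and $U$ are coupled. We couple them so that $Q(z)$ equals $\inf\{x:P(Q\le x)\ge U\}$, the $U$-quantile of its own distribution.

If $U>p_j$, the $j$-th term of $Y_k$ is at most $A_j+\zeta_j\le Y_{k-1}$. If $U\le p_j$, then $Q(z)\le\zeta_j+\alpha_j$, because $P(Q\le\zeta_j+\alpha_j)\ge p_j$. In that case $f_j(z)\le\zeta_j+2\alpha_j+\Delta(z)$, and the $j$-th term is at most
\[
A_j+f_j(z)-\zeta_j\le A^*+\Delta(z)\le Y_{k-1}+\Delta(z).
\]
Thus $Y_k\le Y_{k-1}+\Delta(z)$.

\emph{Cost of the coupling.} Observe that $\Delta(z)$ is the mean of $\max_j\{A_j+2\sigma f_j(z)\}-A^*$ over a uniform sign $\sigma$. To compute the unconditional mean of $\Delta$, we may use the so far unused pair $(\sigma_m,z_m')$ in place of $(\sigma,z)$. Let $\hat\jmath$ maximize $A_j+2\sigma_mf_j(z_m')$. Up to a term independent of $j$, this expression involves the pairs $(\sigma_i,z_i')$ only through $\sum_{i\le m}\sigma_if_j(z_i')$. Hence $\hat\jmath$ is a symmetric function of these $m$ pairs, and
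\[
\E\Delta\le2\,\E\big[\sigma_mf_{\hat\jmath}(z_m')\big]=\frac2m\,\E\sum_{i=1}^m\sigma_if_{\hat\jmath}(z_i')\le2\Rad .
\]
This proves \eqref{eq:step}.

\emph{Removing the perturbation.} Let $j^*$ maximize $S_m$. Then $S_m(j^*)\le Y_m+[\max_jN(j)-N(j^*)]$. The bracket is nonnegative. Since $j^*$ is independent of $N$, its mean is $\E\max_jN(j)$, which is at most $2m\Rad$ by Jensen's inequality. Summing \eqref{eq:step} over $k$ gives
\[
s\,\Prob\big(S_m(j^*)>s\big)\le\E\chi(Y_m)+2m\Rad\le\E\chi(Y_0)+4m\Rad\le\frac{s\delta}2+4m\Rad .
\]
Dividing by $s$ and letting $s$ decrease to $2\gamma m\Rad$ bounds the probability of failure by $\delta/2+2/\gamma$. \qed

\end{document}
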